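# A Short Convergence Proof for a Derivative-Free Descent Method for Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

### Abstract

Qi and Zhang studied a derivative-free descent method for the nonlinear complementarity problem, based on Peng's merit function with parameters $\alpha,\beta>0$. For $\alpha\beta\le1$ and a continuously differentiable monotone mapping, they proved that every cluster point of the iterates is a solution, and that the iterates converge if the mapping is strongly monotone. We give a short, self-contained proof. Its main step is an identity for the product of the two partial derivatives of Peng's function. The same proof covers locally Lipschitz monotone mappings and all parameters with $\alpha\beta<9$. When $\alpha\beta\ge9$, the method can fail on a strongly monotone affine problem in one variable.

**Keywords:** Complementarity problem, NCP-function, merit function, derivative-free descent method, global convergence.

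### 1. Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$

When $F$ is monotone, a suitable merit function for (1) can be decreased using values of $F$ alone. In 1996, Geiger and Kanzow [2] gave such a method for the squared Fischer-Burmeister function $(\sqrt{a^2+b^2}-a-b)^2$. In 1997, Fischer [1] analyzed derivative-free descent for the same function with $F$ only locally Lipschitz. Peng [3] had introduced the family

$$\phi(a,b)=\big(\sqrt{a^2+\alpha b^2}-a\big)\big(\sqrt{\beta a^2+b^2}-b\big),\qquad \alpha,\beta>0, \tag{2}$$

whose member with $\alpha=\beta=1$ is half the squared Fischer-Burmeister function. This family was studied further in [5, 6]. In 2000, Qi and Zhang [7] applied the method of [2] to

$$\Psi(x)=\sum_{i=1}^n\phi(x_i,F_i(x)). \tag{3}$$

Their main result [7, Theorem 4.9] assumes that $\alpha\beta\le1$ and that $F$ is continuously differentiable and monotone. It states that all cluster points of the iterates solve (1), and that under strong monotonicity the iterates converge to the unique solution.

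We reprove this theorem using only elementary calculus and compactness. Each of the three parts of the original argument is shortened.

- **Descent.** The partial derivatives of $\phi$ must have a positive product wherever $\phi>0$. In [7], nonnegativity is proved first on the nonnegative quadrant and then, by contradiction, on the plane. Strictness is quoted from the report [6]. Here all three statements follow from one identity, (4).
- **Boundedness.** In [7] this rests on the behavior of $\phi$ along unbounded sequences and on the fact that strongly monotone mappings are $R_0$-functions. Here we apply strong monotonicity once, to the points $x$ and $\min\{x,F(x)\}$.
- **Convergence.** In [7] two cases are treated, according to whether the steplengths stay away from zero, and solvability in the strongly monotone case is taken as known. Here one fixed trial step suffices, and solvability is a consequence.

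The identity (4) is the main contribution. It also shows that $\alpha\beta\le1$ can be relaxed to $\alpha\beta<9$. The other steps adapt known ideas. Comparison of a merit function with $\min\{x,F(x)\}$ is due to Tseng [8], among others. Bounding a level set by testing strong monotonicity against a bounded auxiliary point goes back at least to [2]. The argument that decrease is uniform near a nonsolution is classical; see Polak [4]. The locally Lipschitz setting is that of [1]. We do not know of an earlier statement of (4) or of the threshold $9$, although we have not had access to [6] or to the full texts of [3, 5].

Section 2 establishes two properties of $\phi$, and Section 3 bounds the level sets of $\Psi$. Section 4 states the method and proves the convergence theorem. Section 5, which the proof does not use, shows that the parameter range cannot be enlarged.

### 2. Properties of $\phi$ and Definitions

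Write

$$r=\sqrt{a^2+\alpha b^2},\qquad s=\sqrt{\beta a^2+b^2},\qquad\text{so that}\qquad \phi=(r-a)(s-b).$$

Both factors are nonnegative. The first vanishes exactly when $a\ge0=b$, and the second exactly when $b\ge0=a$. Hence $\Psi\ge0$, and the zeros of $\Psi$ are the solutions of (1).

The function $\phi$ is smooth away from the origin and positively homogeneous of degree two. It is therefore continuously differentiable on $\mathbb R^2$, with $\nabla\phi(0,0)=0$. We denote its partial derivatives by $\phi_a$ and $\phi_b$. Both vanish at every zero of $\phi$, since such a point is a minimizer.

**Proposition 2.1** *For all $\alpha,\beta>0$ and $(a,b)\ne(0,0)$,*

$$\phi_a\phi_b=\frac{\phi^2}{rs}\left(2+(\alpha\beta-1)\frac{ab}{rs}\right). \tag{4}$$

*In particular, if $\alpha\beta<9$, then $\phi_a\phi_b>0$ wherever $\phi>0$.*

*Proof.* Put $A=a/r$ and $B=b/s$. Then

$$a\,\partial_a(r-a)=-A(r-a),\qquad a\,\partial_a(s-b)=\frac{s^2-b^2}{s}=(1+B)(s-b).$$

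The product rule, and the same computation in $b$, give

$$a\phi_a=(1-A+B)\phi,\qquad b\phi_b=(1+A-B)\phi. \tag{5}$$

By the definitions of $r$ and $s$, we have $(1-A^2)(1-B^2)=\alpha\beta A^2B^2$, that is, $1-A^2-B^2=(\alpha\beta-1)A^2B^2$. Multiplying the two equations in (5) therefore yields

$$ab\,\phi_a\phi_b=(1-A^2-B^2+2AB)\phi^2=AB\big(2+(\alpha\beta-1)AB\big)\phi^2.$$

This proves (4) for $ab\ne0$, and continuity extends it to all $(a,b)\neq(0,0)$.

The Cauchy-Schwarz inequality gives $rs\ge(1+\sqrt{\alpha\beta})|ab|$. So the last factor in (4) is at least $2-|\sqrt{\alpha\beta}-1|$, which is positive when $\alpha\beta<9$. $\square$

**Lemma 2.2** *For all $\alpha,\beta>0$ there is $c>0$ such that $\phi(a,b)\ge c\,(\min\{a,b\})^2$ on $\mathbb R^2$.*

*Proof.* Exchanging $(a,\alpha)$ with $(b,\beta)$ leaves $\phi$ unchanged, so it suffices to treat $a\le b$. On this half-plane $r-a$ vanishes only at the origin. By homogeneity and compactness of the unit half-circle, $r-a\ge c_0s$ there for some $c_0>0$. Since $2s\ge s+b$,

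$$\phi\ge c_0\,s(s-b)\ge\tfrac12c_0(s+b)(s-b)=\tfrac12c_0\beta a^2.\qquad\square$$

**Definition 2.1** *The mapping $F$ is monotone if*

$$(x-y)^T(F(x)-F(y))\ge\mu\|x-y\|^2\qquad\text{for all }x,y\in\mathbb R^n$$

*holds with $\mu=0$. It is strongly monotone if this holds with some $\mu>0$.*

### 3. Unconstrained Reformulation

The next result holds for all $\alpha,\beta>0$. Minima of vectors are taken componentwise.

**Theorem 3.1** *If $F$ is continuous and strongly monotone, then every level set $\{x:\Psi(x)\le C\}$ is bounded, and (1) has at most one solution.*

*Proof.* Let $\Psi(x)\le C$ and $w=\min\{x,F(x)\}$. Lemma 2.2 gives $\|w\|^2\le C/c$. Each $w_i$ equals $x_i$ or $F_i(x)$, so $(x-w)^T(F(x)-w)=0$. Hence

$$\mu\|x-w\|^2\le(x-w)^T(F(x)-F(w))=(x-w)^T(w-F(w)).$$

It follows that $\|x\|\le\|w\|+\|w-F(w)\|/\mu$. The right side is continuous in $w$, and so is bounded on the ball $\|w\|^2\le C/c$.

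If $x$ and $y$ both solve (1), then $\mu\|x-y\|^2\le-x^TF(y)-y^TF(x)\le0$, so $x=y$. $\square$

### 4. A Descent Method

Define $p(x),q(x)\in\mathbb R^n$ by

$$p_i(x)=\phi_a(x_i,F_i(x)),\qquad q_i(x)=\phi_b(x_i,F_i(x)).$$

The method of [2, 7] is as follows.

**Algorithm**

**S.1** Fix $x^0\in\mathbb R^n$ and $\gamma,\delta\in(0,1)$, and set $k=0$.

**S.2** Let $\lambda_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ for which $x=x^k$ satisfies

$$\Psi(x-tq(x))\le\Psi(x)-\delta t^2\|q(x)\|^2. \tag{6}$$

**S.3** Set $x^{k+1}=x^k-\lambda_kq(x^k)$, increase $k$ by one, and return to S.2.

We omit the stopping test $\Psi(x^k)\le\epsilon$ of [7], which only truncates the sequence. If $x^k$ solves (1), then $q(x^k)=0$, so $\lambda_k=1$ and the sequence is constant from then on.

**Lemma 4.1** *Let $\alpha\beta<9$, and let $F$ be monotone and locally Lipschitz. If $x$ does not solve (1), then $q(x)\ne0$, and (6) holds strictly for all sufficiently small $t>0$.*

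*Proof.* Write $p=p(x)$ and $q=q(x)$. Some term of (3) is positive, so Proposition 2.1 gives $p^Tq>0$. In particular $q\neq0$.

For $t>0$ put $h(t)=F(x-tq)-F(x)$. The Lipschitz property gives $h(t)=O(t)$, and monotonicity gives $q^Th(t)\le0$. Expanding $\phi$ to first order at each point $(x_i,F_i(x))$, we obtain

$$\Psi(x-tq)-\Psi(x)=-t\,p^Tq+q^Th(t)+o(t)\le-t\,p^Tq+o(t).$$

For small $t>0$ this is less than $-\delta t^2\|q\|^2$. $\square$

Continuously differentiable mappings are locally Lipschitz, so the following theorem contains [7, Theorem 4.9].

**Theorem 4.2** *Let $\alpha,\beta>0$ with $\alpha\beta<9$, and let $F$ be monotone and locally Lipschitz. Then the Algorithm is well defined, and every cluster point of $\{x^k\}$ solves (1). If $F$ is strongly monotone, then (1) has exactly one solution and $\{x^k\}$ converges to it.*

*Proof.* By Lemma 4.1, step S.2 always succeeds. The values $\Psi(x^k)$ are nonnegative and nonincreasing, so $\Psi(x^k)-\Psi(x^{k+1})\to0$.

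Suppose that a subsequence $\{x^k\}_{k\in K}$ converges to a point $x^*$ that does not solve (1). By Lemma 4.1, we can fix $t=\gamma^m$ for which (6) holds strictly at $x^*$. Both sides of (6) are continuous in $x$, so the same $t$ satisfies (6) at $x^k$ for all large $k\in K$. For these $k$ we have $\lambda_k\ge t$, and hence

$$\Psi(x^k)-\Psi(x^{k+1})\ge\delta t^2\|q(x^k)\|^2\longrightarrow\delta t^2\|q(x^*)\|^2>0.$$

This is a contradiction, so every cluster point is a solution.

If $F$ is strongly monotone, Theorem 3.1 shows that $\{x^k\}$ is bounded and that (1) has at most one solution. The sequence thus has exactly one cluster point. It converges to that point, which solves (1). $\square$

### 5. Sharpness of the Parameter Range

The bound on $\alpha\beta$ was used only for the sign of (4). It is nevertheless necessary for Theorem 4.2.

**Proposition 5.1** *Let $\alpha,\beta>0$ with $\alpha\beta\ge9$. There is a strongly monotone affine mapping $F:\mathbb R\to\mathbb R$ for which the Algorithm, started at $x^0=-1$, stays at this nonsolution forever.*

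*Proof.* Direct differentiation gives $\phi_b(-1,0)=-2$. At the point $(-1,b_1)$ with $b_1=(\beta/\alpha)^{1/4}$, we have

$$-A=B=(1+\sqrt{\alpha\beta})^{-1/2}\le\tfrac12,$$

so (5) gives $\phi_b(-1,b_1)\ge0$. By continuity, $\phi_b(-1,b_0)=0$ for some $b_0\in(0,b_1]$.

Take $F(x)=x+1+b_0$. Then $q(-1)=\phi_b(-1,b_0)=0$, and so $x^k=-1$ for every $k$. This point is negative and does not solve (1). $\square$

**Remark.** Identity (4) also gives the local sign property of [7, Proposition 5.10], for arbitrary $\alpha,\beta>0$. As $(a,b)$ tends to a nonzero point of a coordinate axis, the last factor in (4) tends to $2$. Near such a point, therefore, $\phi_a\phi_b>0$ wherever $\phi>0$.
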